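# Specification tests in nonparametric regression with unbounded error densities

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the model $Y=m(X)+\sigma(X)\varepsilon$ on $[0,1]^d$, with $m$ and $\sigma$ in a given Hölder ball of order $s$, when the error density need not be smooth or bounded. We give a test of the model whose level holds at every sample size and for every error law. Its power is studied for regular designs and for conditional error distribution functions that vary slowly with the covariate and satisfy a tail-weighted Hölder condition of order $\alpha\le1$. The test detects differences in shape of Kolmogorov size $n^{-1/2}$ if $\alpha s>d$, and of size $n^{-\alpha s/(\alpha s+d)}$, up to logarithms, otherwise. For $d\le2$ no test improves on these exponents. In every dimension they are also the optimal exponents for estimating such an error distribution up to location and scale. Finally, we exhibit homoscedastic models with chi-square errors that the usual residual bootstrap test rejects with probability tending to one.

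*JEL classification:* C12; C14; C52

*Keywords:* Bootstrap; Error distribution; Location-scale regression; Minimax rate; Test for independence; Unbounded density

## 1. Introduction

Suppose that we observe $n$ independent copies of $(X,Y)$, with $X\in D=[0,1]^d$, and wish to decide whether

$$Y=m(X)+\sigma(X)\varepsilon,\qquad \varepsilon\text{ independent of }X,\tag{1.1}$$

for some curves $m$ and $\sigma$ of Hölder smoothness $s$.

Einmahl and Van Keilegom (2008) proposed tests of (1.1) based on residuals, building on the estimator of the error distribution of Akritas and Van Keilegom (2001). Related tests are due to Neumeyer (2009), Neumeyer et al. (2016) and Birke et al. (2017), and the unsmoothed residual bootstrap is treated in Neumeyer and Van Keilegom (2019). This theory needs a bounded, and usually smooth, error density. Hlávka et al. (2011) and Wornbard et al. (2026) measure dependence in weaker metrics, which do not directly control conditional probabilities.

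The simulations of Einmahl and Van Keilegom (2008) include chi-square errors with as little as one tenth of a degree of freedom. There the power of their tests levels off, which they attribute to skewness. Such errors have unbounded densities. This raises the question whether a regular error law is a convenience of the proofs or is needed for the model to be testable at the parametric rate.

Let the conditional error distribution functions be Hölder of order $\alpha\le1$, with a weight in the tails. Bounded densities with at most Cauchy tails correspond to $\alpha=1$, and the $\chi^2_r$ law, $r<2$, to $\alpha=r/2$. We measure a departure from (1.1) by the largest Kolmogorov distance between two conditional laws after the best affine matching. For a regular design, and departures that vary slowly in $x$, we attain the detection rate

$$n^{-1/2}\quad\text{if }\alpha s>d,\qquad\quad n^{-\alpha s/(\alpha s+d)}\ \text{ up to logarithms}\quad\text{if }\alpha s\le d.\tag{1.2}$$

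One test does this for all $\alpha$. It requires a Hölder ball for $m$ and $\sigma$, and it keeps its level in finite samples for all designs and error laws. Up to logarithms, (1.2) is the minimax rate of testing when $d\le2$, and the minimax rate for estimating the shape of the error law for all $d$. For testing with $d\ge3$ our lower bound does not match.

The entropy condition $s>1$, which underlies the empirical process arguments for one covariate, therefore reflects a real limitation. If $s<1$ and the density is only known to be bounded, no amount of sample splitting or bias correction gives the parametric rate. This contrasts with the threshold $d/4$ for smooth functionals in Robins et al. (2009). For twice differentiable curves and $d=1$ the transition is at $\alpha=1/2$, the exponent of $\chi^2_1$. These lower bounds concern the worst law in the class, not the chi-square laws themselves.

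The closest earlier work on unbounded densities is Drees et al. (2019). For a homoscedastic model with $d=1$ and one-sided errors with exponent $\alpha$ at the endpoint, they obtain root-$n$ residual processes and independence tests when $1/s<\alpha<2-1/s$. Here the scale is unknown, the singularities can be anywhere, and the case $\alpha s\le d$ is covered.

Several ingredients are borrowed. Fitting a law by comparing probabilities of sets goes back to Yatracos (1985), and multiscale compatibility to Davies and Kovac (2001). Counts in thin strips were used by Arias-Castro et al. (2006). For $\alpha=1$ the exponent in (1.2) is that of uniform deviations over sets with smooth boundaries (Dudley, 1982). Our lower bound starts from the known fact that correlations of bounded order can fail to determine a function up to translation (see Jaming and Kolountzakis, 2003). The main new steps are Lemma A.3, which shows that a fit can misplace a level curve only where the error distribution function is nearly affine, and Lemma A.4, which hides the shape of the error law behind a smooth random curve.

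Section 2 contains the test and the optimality results, and Section 3 deals with the residual bootstrap. The assumptions and four lemmas are collected in the Appendix.

## 2. Main results

We write $|\cdot|$ for the maximum norm of a vector and $\|\cdot\|$ for the supremum norm of a function. The symbols $\lesssim$ and $O(\cdot)$ hide constants that depend only on the fixed parameters. The $C^s$-norm bounds the derivatives up to order $\lceil s\rceil-1$ and the Hölder constants, of order $s+1-\lceil s\rceil$, of the highest ones. Fix $s>0$ and $R\ge2$, and put

$$\mathcal M=\{(m,\sigma):\|m\|_{C^s}\le R,\ \|\sigma\|_{C^s}\le R,\ \sigma\ge1/R\}.$$

The null hypothesis $H_0$ consists of all laws that satisfy (1.1) with $(m,\sigma)\in\mathcal M$. The laws of $X$ and $\varepsilon$ are arbitrary.

For distribution functions define the pseudometric

$$\operatorname{dist}(F,F')=\inf_{a\in\mathbb R,\,b>0}\|F-F'(a+b\,\cdot)\|.$$

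Under an alternative we still write $Y=m(X)+\sigma(X)\varepsilon$ with $(m,\sigma)\in\mathcal M$. Let $F_x$ be the distribution function of $\varepsilon$ given $X=x$, and put

$$\Delta=\sup_{x,x'}\operatorname{dist}(F_x,F_{x'}).$$

This quantity does not depend on a choice of location and scale functionals. Every location-scale model has a uniform error of at least $\Delta/2$ in the conditional distribution function of $Y$.

Let $H_1(\rho)$ be the set of laws with $\Delta\ge\rho$ that satisfy assumptions (X), (F) and (V) of the Appendix. With a common constant $B$, these require a positive Lipschitz design density, $\alpha$-Hölder continuity of $F_x(t)$ in $\arctan t$, and $\|F_x-F_{x'}\|\le B\Delta|x-x'|^\beta$.

For $\theta=(a,b)$ with $b>0$, let $A_\theta(z)=\arctan(a+b\tan z)$, extended continuously to $\mathbb R$ by $A_\theta(z+\pi)=A_\theta(z)+\pi$. This is the angle of the vector $(\cos z,\,a\cos z+b\sin z)$, so it is smooth in $(\theta,z)$. Hence the family of level curves

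$$\mathcal G=\{\arctan(m+t\sigma):(m,\sigma)\in\mathcal M,\ -\infty\le t\le\infty\}$$

is bounded in $C^s$.

For $j\ge0$ let $\mathcal N_j$ be the set of polynomials of degree less than $s$ with coefficients in $2^{-j\lceil s\rceil}\mathbb Z\cap[-R_1,R_1]$. By Taylor's theorem we can fix $R_1\ge2$ such that, on each dyadic cube of side $2^{-j}$, each $g\in\mathcal G$ lies between two members of $\mathcal N_j$ that differ there by $O(2^{-js})$. Let $\mathcal S_j$ consist of the strips

$$\{(x,y):x\in C,\ p(x)<\arctan y\le q(x)\},$$

where $C$ is a dyadic cube of side $2^{-j}$ and $p,q\in\mathcal N_j$.

Given a level $\gamma\in(0,1)$, put $\lambda_j=\log(2^{j+2}\#\mathcal S_j/\gamma)$, so that $\lambda_j\lesssim j+1$. With $P_n$ the empirical measure, call a law $P$ *compatible* if

$$|P_n(S)-P(S)|\le\sqrt{2P(S)\lambda_j/n}+\lambda_j/n\qquad\text{for all }j\ge0,\ S\in\mathcal S_j.\tag{2.1}$$

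*The test rejects when no member of $H_0$ is compatible.* Condition (2.1) is void when $\lambda_j\ge n$, so the decision depends on finitely many counts. We do not address its efficient computation.

**Theorem 2.1.** *(i) For every $n$ and every law in $H_0$, the test rejects with probability at most $\gamma$.*

*(ii) Let $\alpha,\beta\in(0,1]$, $B\ge1$ and $\gamma'\in(0,1)$. There are constants $c$ and $C_0$ such that, with*

$$\rho_n=\begin{cases}n^{-1/2},&\alpha s>d,\\ n^{-\alpha s/(\alpha s+d)}(\log n)^c,&\alpha s\le d,\end{cases}$$

*the test has power at least $1-\gamma'$ throughout $H_1(C_0\rho_n)$ for all large $n$.*

**Proof.** By Bernstein's inequality, the true law violates (2.1) for a given $S\in\mathcal S_j$ with probability at most $2e^{-\lambda_j}$. These bounds sum to $\gamma$, which proves (i).

Now let $P$ satisfy (X), (F) and (V). With probability at least $1-\gamma'$ it satisfies (2.1) with $\gamma'$ in place of $\gamma$. If the test accepts, some $\tilde P\in H_0$, with components $\tilde m,\tilde\sigma,\tilde F$, is compatible. Combining the two bounds and solving a quadratic inequality gives

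$$|P(S)-\tilde P(S)|\lesssim\sqrt{P(S)(j+1)/n}+(j+1)/n,\qquad S\in\mathcal S_j.\tag{2.2}$$

It suffices to show that (2.2) implies $\Delta\lesssim\rho_n$. The rest of the argument is deterministic.

Put $G_x(z)=F_x(\tan z)$ and $\tilde G(z)=\tilde F(\tan z)$, extended by $G(-\pi/2)=0$ and $G(z+\pi)=G(z)+1$. Let

$$\theta(x)=(a(x),b(x))=\Big(\frac{\tilde m(x)-m(x)}{\sigma(x)},\ \frac{\tilde\sigma(x)}{\sigma(x)}\Big),\qquad A_x=A_{\theta(x)},\qquad r=\sup_{x,x'}|\theta(x)-\theta(x')|.$$

Write $E_C$ and $\tilde E_C$ for expectation given $X\in C$ under $P$ and $\tilde P$. Choose $h_*=2^{-J}\asymp(\log n/n)^{1/(\alpha s+d)}$. Let $\delta_n=n^{-1/2}$ if $\alpha s>d$, and $\delta_n=h_*^{\alpha s}\log n$ otherwise. Finally, $\zeta_n$ denotes a bound of the form

$$(\log n)^c\,h_*^{\alpha s}+n^{-\kappa}(n^{-1/2}+\Delta),\tag{2.3}$$

where $c,\kappa>0$ may change from line to line. Thus $\zeta_n$ absorbs powers of $\log n$.

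Take a dyadic cube $Q$ of fixed side $\ell$, a point $x_0\in Q$, and $|z|<\pi/2$. By Lemma A.1 and (V),

$$|E_QG_{x_0}(A_Xz)-\tilde G(z)|\lesssim\Delta\ell^\beta+C_\ell\delta_n.$$

By Lemma A.3, on the interval $I_z(Q)=\{A_xz:x\in Q\}$ the function $G_{x_0}$ is within $O(\eta)$ of an affine function, where $\eta=\Delta\ell^\beta+\Delta/\log n+\zeta_n$. The interval has length $O(r)$, so this affine function varies on it by $O(r^\alpha+\eta)$.

Let $\bar\theta=E_Q\theta(X)$; then $A_{\bar\theta}z\in I_z(Q)$. Over the range of $a(x)+b(x)\tan z$, the derivative of $\arctan$ is constant up to a factor $1+O(r)$. Hence $E_QA_Xz-A_{\bar\theta}z=O(r\,|I_z(Q)|)$. As $r^{1+\alpha}\lesssim\zeta_n$ by Lemma A.2, we obtain $E_QG_{x_0}(A_Xz)=G_{x_0}(A_{\bar\theta}z)+O(\eta)$. Since $\bar\theta$ does not depend on $z$,

$$\operatorname{dist}(F_{x_0},\tilde F)\lesssim\Delta\ell^\beta+\Delta/\log n+\zeta_n+C_\ell\delta_n,\tag{2.4}$$

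with an implied constant free of $\ell$. This holds for every $x_0\in D$, so $\Delta$ obeys the same bound. Choose $\ell$ small and then $n$ large. The terms in $\Delta$ on the right are absorbed by the left-hand side, and what remains is $O(\rho_n)$. $\square$

We next show that the exponent cannot be improved for one or two covariates. Put $d'=\min(d,\,1+d/2)$, so that $d'=d$ for $d\le2$.

**Theorem 2.2.** *Let $\alpha,\beta\in(0,1]$ and $B\ge B_0$, an absolute constant. Let $\rho'_n=o(n^{-1/2})$ or*

$$\rho'_n=n^{-\alpha s/(\alpha s+d')}(\log n)^{-5}.$$

*For any sequence of tests, the maximal type I error on $H_0$ plus the maximal type II error on $H_1(\rho_n')$ is at least $1-o(1)$. This remains true if the design is uniform, $\sigma\equiv1$, and $H_0$ specifies a single error law, which satisfies (F) and may depend on $n$.*

**Proof.** Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. For $\rho'_n=o(n^{-1/2})$, take $m=0$ and the conditional densities $\varphi(t)(1+\delta x_1\sin t)$, with $\delta$ a large multiple of $\rho_n'$. Then $\Delta\asymp\delta$, because $\sin t$ is not a combination of the normal location and scale scores. The chi-square divergence from the case $\delta=0$ is $O(\delta^2)=o(1/n)$, and the claim follows.

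For the second rate, take $h\asymp n^{-1/(\alpha s+d')}$ with $1/h$ an integer, and put

$$L=h^s/\log n,\qquad p=L^\alpha/\log n,\qquad N=\log^2n,\qquad\omega=N/L.$$

With $\varphi_L$ the $N(0,L^2)$ density, let $F^\vartheta$ have density

$$(1-p)\varphi(t)+p\,\varphi_L(t)\{1+\cos(\omega t+\vartheta)\}/Z_\vartheta,\qquad Z_\vartheta=1+e^{-N^2/2}\cos\vartheta.\tag{2.5}$$

We call the second component the *spike* and $\vartheta$ its phase. The spike has mass $p$ and density $O(p/L)$ with respect to $\arctan t$, so (F) holds. Integration by parts shows that its normalized distribution function at $t=Lv$ equals

$$\Phi(v)+N^{-1}\varphi(v)\sin(Nv+\vartheta)+O(N^{-2}),\tag{2.6}$$

and that $\|F^\vartheta-F^{\vartheta'}\|\lesssim|\vartheta-\vartheta'|\,p/N$. We claim that

$$\operatorname{dist}(F^0,F^\pi)\gtrsim p/N.\tag{2.7}$$

Suppose instead that $\|F^\pi(a+b\,\cdot)-F^0\|=o(p/N)$ along a subsequence. Comparing the normal components gives $|a|+|b-1|\lesssim p$. On $|t|\le L$ their difference then oscillates by $O(Lp)$, and setting $b=1$ in the spike costs $O(p^2)$. Both are $o(p/N)$. So the difference of the two expressions (2.6) has oscillation $o(1/N)$ on $|v|\le1$.

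In particular $\Phi(v+a/L)-\Phi(v)$ has oscillation $O(1/N)$ there, so $u=Na/L$ is bounded. The difference therefore equals

$$N^{-1}\varphi(v)\{u-\sin(Nv+u)-\sin Nv\}+O(N^{-2}).$$

Its oscillation over one period forces $\cos(u/2)\to0$, and its oscillation over $[-1,1]$ then forces $u\to0$. This contradiction proves (2.7).

Let $g\ge0$ be a fixed smooth function, supported on $[-1,1]$, whose integer translates sum to one. For *nodes* $j\in\{0,\dots,1/h\}^d$ put $g_j(x)=\prod_i g(x_i/h-j_i)$. Under both hypotheses take a uniform design, $\sigma\equiv1$, and

$$m=\sum_j\xi_jg_j,\qquad\xi_j\text{ independent }N(0,L^2).\tag{2.8}$$

Then $\|m\|_{C^s}\lesssim h^{-s}\max_j|\xi_j|\to0$ in probability. Conditioning on $(m,1)\in\mathcal M$ thus changes the law of the sample by $o(1)$ in total variation.

Under the null let $F_x=F^0$. Under the alternative let $F_x=F^{\vartheta(x)}$, where

$$\vartheta(x)=\sum_j\vartheta_jg_j(x),\qquad\vartheta_j=\pi hj_1.\tag{2.9}$$

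This phase has a bounded Lipschitz constant and runs from $0$ to $\pi$. By (2.7), assumption (V) holds and $\Delta\gtrsim p/N$, which is of larger order than $\rho_n'$. Lemma A.4 shows that the total variation distance between the two laws of the sample tends to zero. $\square$

For the error distribution itself, the two bounds have the same exponent in every dimension.

**Theorem 2.3.** *Consider the laws in $H_0$ that satisfy (X) and (F), and let $F$ denote the error distribution function. For large $n$ the following hold.*

*(i) With probability at least $1-\gamma$, there is a compatible member of $H_0$, and the error law $\tilde F$ of every such member satisfies $\operatorname{dist}(\tilde F,F)\lesssim\rho_n$.*

*(ii) If $B\ge B_0$, no estimator $\hat F$ satisfies $\operatorname{dist}(\hat F,F)\le n^{-\alpha s/(\alpha s+d)}(\log n)^{-5}$ with probability at least $2/3$ under all these laws. The same is true of any bound that is $o(n^{-1/2})$.*

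**Proof.** Part (i) is (2.4) with $\Delta=0$ and $Q=D$, on the event that the true law is compatible. For (ii), use (2.5) and (2.8) with $h\asymp n^{-1/(\alpha s+d)}$ and the constant phases $0$ and $\pi$. The error laws are separated by (2.7), while the samples are asymptotically indistinguishable by Lemma A.4. For the last statement compare $\varphi(t)$ with $\varphi(t)(1+\delta\sin t)$. $\square$

## 3. The residual bootstrap

Einmahl and Van Keilegom (2008) obtain critical values by resampling residuals. We show that this can fail completely when the error density has a pole. The cause is the smoothing of the residual distribution by estimation noise, an effect studied for regular errors in linear models by Mammen (1996).

Take $d=1$ and the homoscedastic version of their test. Let $\hat m$ be the Nadaraya–Watson estimator with the Epanechnikov kernel $K$ and bandwidth $a_n$. Put $\hat\varepsilon_i=Y_i-\hat m(X_i)$ and

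$$T_n=\sqrt n\,\sup_{x,y}|\hat F_{X,\hat\varepsilon}(x,y)-\hat F_X(x)\hat F_{\hat\varepsilon}(y)|,$$

where $\hat F$ denotes empirical distribution functions. The statistic $T_n^*$ is computed in the same way from $Y_i^*=\hat m(X_i)+\varepsilon_i^*$, with the $\varepsilon_i^*$ drawn independently from $\hat F_{\hat\varepsilon}$. The test rejects when $T_n$ exceeds the conditional $(1-\gamma)$-quantile of $T_n^*$.

**Theorem 3.1.** *Let $0<\alpha<1$ and $a_n=n^{-\nu}$ with $0<\nu<1$. Let $Y=\varepsilon$ be independent of $X$, where $\varepsilon+\alpha$ has the gamma law with shape $\alpha$, that is, the law of $\chi^2_{2\alpha}/2$. Let $X$ have density $f_X(x)=1+\eta(2x-1)$. For all sufficiently small fixed $\eta>0$ and all $\gamma\in(0,1)$, the bootstrap test rejects with probability tending to one.*

**Proof.** Put $\tau=(na_n)^{-1/2}$ and $\xi_i=\hat m(X_i)/\tau$. Divide $[0,1]$ into cells of length of order $a_n/\log^2n$. By Bernstein's inequality, given the design, the $\xi_i$ vary by $O_P(1/\log n)$ within cells, uniformly over cells.

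Apply the Dvoretzky–Kiefer–Wolfowitz inequality to the errors in each run of consecutive design points within a cell. Summed over cells and divided by $n$, the deviations of the counts are $O_P(\tau\log^{3/2}n)=o_P(\tau^\alpha)$. The error distribution function $F$ is monotone and $\alpha$-Hölder, so, uniformly in $x$ and $y$,

$$\hat F_{X,\hat\varepsilon}(x,y)=\frac1n\sum_i I(X_i\le x)F(y+\tau\xi_i)+o_P(\tau^\alpha).\tag{3.1}$$

The residuals have mean $o_P(\tau)$, variance $\alpha+o_P(1)$ and maximum modulus $O_P(\log n)$. By (3.1), $\hat F_{\hat\varepsilon}$ is within $o_P(\tau^\alpha)$ of an $\alpha$-Hölder function. So the same argument applies to $\xi_i^*=(\hat m^*-\hat m)(X_i)/\tau$, and gives

$$\hat F_{X,\hat\varepsilon^*}(x,y)=\frac1{n^2}\sum_{i,k}I(X_i\le x)F(y+\tau\xi_i^*+\tau\xi_k)+o_P(\tau^\alpha).\tag{3.2}$$

Let $v(x)=\alpha\|K\|_2^2/f_X(x)$, and let $Z$ be standard normal and independent of $X$. Apply the Lindeberg theorem at two distinct design points. It shows that the empirical law of $(X_i,\xi_i)$ converges in probability to the law of $(X,\sqrt{v(X)}Z)$.

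The difference $\hat m^*-\hat m$ is the sum of the smoothed bootstrap errors and a linear statistic of the original errors with equivalent kernel $K*K-K$. Hence the empirical law of $(X_i,\xi_i^*)$ converges in the same way, with $v$ replaced by $(1+c_K)v$, where

$$c_K=\frac{\|K*K-K\|_2^2}{\|K\|_2^2}\le\frac{(\int|u|K(u)\,du)^2\,\|K'\|_2^2}{\|K\|_2^2}=\frac{45}{128}.$$

In both cases the empirical second moments are $O_P(1)$.

The function $\tau^{-\alpha}\{F(-\alpha+\tau(y+\xi))-F(-\alpha+\tau y)\}$ is $O(|\xi|^\alpha)$. It converges to $\{(y+\xi)_+^\alpha-y_+^\alpha\}/\Gamma(1+\alpha)$, uniformly in $y\in\mathbb R$ and bounded $\xi$. Put $q_v(y)=E(y+\sqrt vZ)_+^\alpha/\Gamma(1+\alpha)$, and for a positive random variable $V$ let

$$\Lambda(V)=\sup_{x,y}\big|\operatorname{Cov}\big(I(X\le x),\,q_V(y)\big)\big|.$$

With $X'$ an independent copy of $X$, (3.1) and (3.2) yield

$$\frac{T_n}{\sqrt n\,\tau^\alpha}\xrightarrow{P}\Lambda(v(X)),\qquad\frac{T^*_n}{\sqrt n\,\tau^\alpha}\xrightarrow{P}\Lambda\big((1+c_K)v(X)+v(X')\big).$$

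Now $\partial_vq_v(y)=\frac12v^{\alpha/2-1}q_1''(y/\sqrt v)$ with $0<\|q_1''\|<\infty$, and $\partial_v^2q_v$ is bounded for $v$ in compact subsets of $(0,\infty)$. Expand both limits to first order in $\eta$. The first is positive for small $\eta$, and as $\eta\downarrow0$ the ratio of the second to the first tends to

$$(1+c_K)(2+c_K)^{\alpha/2-1}\le(1+c_K)/\sqrt{2+c_K}<1.$$

This proves the theorem. $\square$

## Appendix A

The results of Section 2 use the following assumptions, with $\alpha,\beta\in(0,1]$ and $B\ge1$.

**(X)** $X$ has a density on $D$ that is at least $1/B$ and has Lipschitz constant at most $B$.

**(F)** $|F_x(t)-F_x(t')|\le B|\arctan t-\arctan t'|^\alpha$ for all $x,t,t'$.

**(V)** $\|F_x-F_{x'}\|\le B\Delta|x-x'|^\beta$ for all $x,x'$.

For a suitable $B$, condition (F) holds for normal and Cauchy laws, and for gamma laws with shape at least $\alpha$. Condition (V) excludes departures confined to shrinking regions of the covariate space. None of the three is needed for the level of the test.

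In Lemmas A.1–A.3 we assume (X), (F), (V) and (2.2), take $n$ large, and use the notation of the proof of Theorem 2.1.

**Lemma A.1.** *Let $C$ be a dyadic cube of side $h=2^{-j}\ge h_*$, and let $|z-z'|\le w\le\pi$. Then*

$$E_C\{G_X(A_Xz')-G_X(A_Xz)\}=\tilde G(z')-\tilde G(z)+O(e),\tag{A.1}$$

$$E_C\{G_X(z')-G_X(z)\}=\tilde E_C\{\tilde G(A_X^{-1}z')-\tilde G(A_X^{-1}z)\}+O(e),\tag{A.2}$$

*where*

$$e=\Big\{\frac{(j+1)w^\alpha}{nh^d}\Big\}^{1/2}+\sum_{l=j}^J\Big\{\frac{(l+1)2^{l(d-\alpha s)}}n\Big\}^{1/2}+h_*^{\alpha s}.$$

*The last two terms are $O(\delta_n)$. If $h\le n^{-\kappa}$ and $w\le h^s(\log n)^c$, then $e\lesssim\zeta_n$.*

**Proof.** Under $P$ the conditional distribution function of $U=\arctan Y$ is $\alpha$-Hölder. Let $g\in\mathcal G$. For $j\le l\le J$, let $p_l$ equal, on each subcube of $C$ of side $2^{-l}$, the lower polynomial bracket of $g$. Write

$$I(U\le g)-I(U\le p_j)=\sum_{l=j+1}^J\{I(U\le p_l)-I(U\le p_{l-1})\}+I(p_J<U\le g).$$

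On each of the $h^d2^{ld}$ subcubes, the $l$th term is a difference of indicators of two sets in $\mathcal S_l$, each of $P$-probability $O(2^{-l(d+\alpha s)})$. On each subcube of side $h_*$, the last event is contained in a set of $\mathcal S_J$ of $P$-probability $O(h_*^{d+\alpha s})$. By (2.2) and the choice of $h_*$, the $\tilde P$-probability of that set obeys the same bound.

Apply (2.2) to all these sets and add. The integral of $I(X\in C)\{I(U\le g)-I(U\le p_j)\}$ with respect to $P-\tilde P$ is then bounded by a multiple of $h^d$ times the last two terms of $e$.

Now take two curves in $\mathcal G$ at distance $O(w)$. The region in $C\times\mathbb R$ between their brackets $p_j$ consists of two sets in $\mathcal S_j$ of $P$-probability $O(h^d(w+h^s)^\alpha)$. So $P$ and $\tilde P$ differ by $O(h^de)$ on the region over $C$ between the two curves.

Applied to $C\times\mathbb R$, (2.2) shows that $\tilde P(X\in C)/P(X\in C)-1$ is $O(\{(j+1)/(nh^d)\}^{1/2})=o(1)$. We may therefore condition on $X\in C$ at a further cost $O(e)$. Two level curves of $(\tilde m,\tilde\sigma)$ give (A.1), and two level curves of $(m,\sigma)$ give (A.2). If the interval between $z$ and $z'$ contains a point of $\pi/2+\pi\mathbb Z$, split it there first. The final statements follow from $nh_*^{d+\alpha s}\asymp\log n$. $\square$

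We use the Landau–Kolmogorov interpolation inequality in the following form. If $\|g\|_{C^t}\lesssim1$ and $\|g\|\le\Gamma\lesssim1$ on $D$, then

$$|g(x)-g(x')|\lesssim\Gamma\big(|x-x'|\,\Gamma^{-1/t}\big)^{\min(t,1)}.\tag{A.3}$$

**Lemma A.2.** *For some $\kappa>0$ we have $\Delta+r\lesssim n^{-\kappa}$. Moreover, $r^{1+\alpha}\lesssim\zeta_n$.*

**Proof.** Take dyadic cubes $C$ of side $h\asymp(\log n/n)^{1/(2s+d)}$. By (A.1), with one endpoint at $-\pi/2$,

$$E_CF_X(a(X)+b(X)t)=\tilde F(t)+O(h^s+\delta_n)\tag{A.4}$$

uniformly in $t$. The integrand varies over $C$ by $O(h^\beta+h^{\alpha\min(s,1)})$. Hence $\operatorname{dist}(F_x,\tilde F)\lesssim n^{-\kappa}$ for every $x$, and $\Delta\lesssim n^{-\kappa}$.

With $F_0$ the conditional distribution function at $x=0$, define

$$\Psi(a,b)=\int(1,t)^\top e^{-t^2}F_0(a+bt)\,dt.$$

Consider a fixed compact rectangle in $\mathbb R\times(0,\infty)$ that contains the range of $\theta$. The substitution $y=a+bt$ shows that $\Psi$ has bounded derivatives of all orders there. Its Jacobian is $b^{-1}\int(1,t)^\top(1,t)e^{-t^2}\,d_tF_0(a+bt)$. This matrix is uniformly positive definite, because (F) gives tightness and prevents concentration near a point. Thus $|\theta-\theta'|\lesssim|\Psi(\theta)-\Psi(\theta')|$.

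By (A.4) and (V), $E_C\Psi(\theta(X))=\psi_0+O(h^s+\delta_n+\Delta)$, with $\psi_0$ free of $C$. Each component of $\Psi\circ\theta-\psi_0$ is bounded in $C^s$, and by continuity it is $O(h^s+\delta_n+\Delta)$ at some point of every cube. By (A.3), its supremum norm $\Gamma$ satisfies

$$\Gamma\lesssim h^s+\delta_n+\Delta+\Gamma(h\Gamma^{-1/s})^{\min(s,1)}.$$

It follows that $\Gamma$, and hence $r$, is $O(h^s+\delta_n+\Delta)$. It remains to note that

$$\frac{(1+\alpha)s}{2s+d}>\min\Big(\frac12,\frac{\alpha s}{\alpha s+d}\Big).$$

For $\alpha s\ge d$ this reads $2\alpha s>d$, and for $\alpha s<d$ it reads $d-\alpha s+\alpha^2s>0$. $\square$

**Lemma A.3.** *Let $Q$ be a dyadic cube of side $\ell$, let $x_0\in Q$ and let $z\in\mathbb R$. On $I_z(Q)=\{A_xz:x\in Q\}$, the function $G_{x_0}$ is within $O(\Delta\ell^\beta+\Delta/\log n+\zeta_n)$ of an affine function.*

**Proof.** Let $W_z$ be the length of $I_z(D)$. Write $W=W_z\lesssim r$; we may assume $W>0$. Let $\Omega<\infty$ be the supremum, over all $x$ and $z'$, of the uniform distance on $I_{z'}(D)$ between $G_x$ and the affine functions.

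The derivatives of $A_x$ and $A_{x'}$ differ by $O(r)$, so $|W_{z'}-W_z|\lesssim r|z'-z|$. Any $O(W)$-neighborhood of $I_z(D)$ is therefore covered by a bounded number of intervals $I_{z'}(D)$ of length $(1+o(1))W$, with consecutive overlaps of length at least $W/3$. On such a neighborhood each $G_x$ is within $O(\Omega)$ of a single affine function.

Let $\psi$ be a smooth function supported on $[-1,1]$ with $\int\psi=0$. For $w\le W$ define

$$G_x^{\psi,w}(u)=\int\psi(v)G_x(u+wv)\,dv.$$

We need three facts.

(a) If $\chi=A_{x'}A_{x''}^{-1}$, then $\int\psi(v)G_x(\chi(u+wv))\,dv=G_x^{\psi,w}(\chi u)+O(\zeta_n)$. To see this, subtract $G_x(\chi u)$ and change variables. Since $\chi'=1+O(r)$, the error is $O(rw^\alpha)=O(r^{1+\alpha})$.

(b) Within $O(W)$ of $I_z(D)$, the derivative of $G_x^{\psi,w}$ is $O(\Omega/w)$. Indeed, the affine approximation to $G_x$ contributes only a constant.

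(c) By (V), moving $x$ by at most $n^{-\kappa}$ changes $G_x^{\psi,w}$ by $O(\zeta_n)$.

Fix a smooth even probability density $k$ supported on $[-1,1]$, and put $M=\log^2n$. We claim that

$$G_x^{\psi,w}(A_xz)=c(z,w,\psi)+O(\zeta_n+\Omega/M)\qquad\text{for all }x\in D,\tag{A.5}$$

with $c(z,w,\psi)$ free of $x$, in two situations: for $\psi=k'$ and $w=W$, and for $\psi(v)=2k(2v)-k(v)$ and any $w\le W$.

If $w\le h_*^s(\log n)^c$, the left-hand side is $O(w^\alpha)=O(\zeta_n)$. Taking $c$ large, we may thus assume that the cubes below have sides between $h_*$ and $n^{-\kappa}$. Lemma A.1 then applies with $e\lesssim\zeta_n$. For $s>1$ let $\Gamma=\max_{i,x}|\partial_iA_xz|$, where $\partial_i$ is the derivative in the $i$th coordinate of $x$.

*Case 1: $s\le1$, or $\Gamma\le M^sw^{1-1/s}$.* This includes $w=W$, since for $s>1$ we have $\Gamma\lesssim W^{1-1/s}$ by (A.3). Take a dyadic cube $C\ni x$ with side of order $w^{1/s}M^{-s-1-1/s}$. As $x'$ runs over $C$, $A_{x'}z$ varies by $O(w/M)$.

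Let $A_0$ be the map at the point $0\in D$. Apply (A.1) with $z'=A_0^{-1}(A_0z+wv)$ and integrate against $\psi(v)$. By (a),

$$E_CG_X^{\psi,w}(A_Xz)=\int\psi(v)\tilde G\big(A_0^{-1}(A_0z+wv)\big)\,dv+O(\zeta_n).$$

The integral does not depend on $x$. So (b) and (c) give (A.5).

*Case 2: $s>1$ and $\Gamma>M^sw^{1-1/s}$.* Here $\psi(v)=2k(2v)-k(v)$, which annihilates affine functions and has a compactly supported primitive. Hence, within $O(W)$ of $I_z(D)$, the function $G_x^{\psi,w}$ is $O(\Omega)$ and has a primitive that is $O(w\Omega)$.

Take a dyadic cube $C_1$ of side $h\asymp w^{1/s}$ that contains a point where $|\partial_iA_xz|=\Gamma$. By (A.3) with $t=s-1$, $\partial_iA_xz$ varies by $O(\Gamma/M)$ over $C_1$. If $|z'-z|\lesssim W$, replacing $z$ by $z'$ changes this derivative by

$$O(W\|\nabla\theta\|)=O(\Gamma r^{1-1/s})=O(\Gamma/M).$$

Here we used $W\lesssim\Gamma$, (A.3) and Lemma A.2. Thus $\partial_iA_xz'=\pm\Gamma(1+O(1/M))$ on $C_1$, with a fixed sign.

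On $C_1$, freeze the subscript of $G_x$ by (c), and replace the design density by a constant, with relative error $O(h)$. Integrating along lines in direction $i$ and using the bound on the primitive, we get

$$|E_{C_1}G_X^{\psi,w}(A_Xz')|\lesssim\zeta_n+\frac\Omega M+\frac{w\Omega}{\Gamma h}\lesssim\zeta_n+\frac\Omega M\qquad\text{for }|z'-z|\lesssim W.\tag{A.6}$$

Now let $x$ be arbitrary, put $u=A_xz$, and take a dyadic cube $C\ni x$ of side $h$. By (A.2) and (c),

$$G_x^{\psi,w}(u)=\tilde E_C\int\psi(v)\tilde G\big(A_X^{-1}(u+wv)\big)\,dv+O(\zeta_n).$$

For $X=x'$, (A.1) on $C_1$ and (a) show that the inner integral equals $E_{C_1}G_X^{\psi,w}(A_Xz')+O(\zeta_n)$, where $z'=A_{x'}^{-1}u=z+O(W)$. So (A.6) gives (A.5) with $c(z,w,\psi)=0$. The claim is proved.

Let $\bar G_x(u)=\int k(v)G_x(u+Wv)\,dv$. Sum (A.5), for the second kernel, over $w=W,W/2,\dots$, stopping when $w\le h_*^s$. The sum has $O(\log n)$ terms and telescopes to $(G_x-\bar G_x)(A_xz)+O(h_*^{\alpha s})$. Also $W\bar G_x'=-G_x^{k',W}$. Hence both $(G_x-\bar G_x)(A_xz)$ and $W\bar G_x'(A_xz)$ are constant in $x$ up to $O(\zeta_n+\Omega/\log n)$.

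For $x\in Q$ we may replace $G_x$ by $G_{x_0}$ in these two expressions, at a cost $O(\Delta\ell^\beta)$. So $G_{x_0}-\bar G_{x_0}$ and $W\bar G_{x_0}'$ are nearly constant on $I_z(Q)$. This set is an interval, since $Q$ is connected, and its length is at most $W$. Integrating $\bar G'_{x_0}$ shows that $G_{x_0}$ is within

$$O(\Delta\ell^\beta+\zeta_n+\Omega/\log n)\tag{A.7}$$

of an affine function on $I_z(Q)$. Take $Q=D$ and the supremum over $x_0$ and $z$. This gives $\Omega\lesssim\Delta+\zeta_n+\Omega/\log n$, so $\Omega\lesssim\Delta+\zeta_n$. Substituting in (A.7) completes the proof. $\square$

**Lemma A.4.** *Consider samples generated by (2.5) and (2.8), with a uniform design and $h$ of the order of a negative power of $n$ such that $nh^{\alpha s+d}\lesssim1$. The total variation distance between the laws of the sample for the constant phases $0$ and $\pi$ tends to zero. If also $n^2h^{2\alpha s+d+2}\lesssim1$, the same holds for the phase $0$ and the phase (2.9).*

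**Proof.** Reveal the set $S$ of observations whose errors come from the spike; this can only increase the distance. The joint law of $S$ and the design does not depend on the phase, and we condition on both.

Join two points of $S$ when some $g_j$ is positive at both, and call the connected components *clusters*. The nodes of a cluster are those $j$ for which $g_j$ is positive at one of its points. Different clusters have disjoint sets of nodes.

Counting spanning trees, the expected number of connected subsets of size $l$ is at most $n(Cnph^d)^{l-1}$ for a constant $C$. Since $nph^d\to0$, with probability tending to one every cluster has at most $\log n$ points. With probability tending to one, the support of each $g_j$ also contains $O(nh^d+\log n)$ design points. We work on these events.

Let $\mathbf g_i=(g_j(X_i))_j$ and

$$\Sigma^{-1}=L^{-2}I+\sum_{i\notin S}\mathbf g_i\mathbf g_i^\top+L^{-2}\sum_{i\in S}\mathbf g_i\mathbf g_i^\top.$$

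Each $\mathbf g_i$ is a probability vector, so $\mathbf g_i\mathbf g_i^\top\preceq\operatorname{diag}(\mathbf g_i)$. As $nh^dL^2\lesssim1$, it follows that $\Sigma^{-1}\preceq\tau^{-2}I$ with $\tau^2\asymp L^2/\log n$.

Collecting the Gaussian factors, the density of the responses for a phase function $\vartheta(\cdot)$ is

$$f_\vartheta(y)=q(y)\;E\prod_{i\in S}\frac{1+\cos\{\omega(y_i-\mathbf g_i^\top\xi)+\vartheta(X_i)\}}{Z_{\vartheta(X_i)}},\qquad\xi\sim N(\mu(y),\Sigma),$$

where $q$ and $\mu$ do not depend on $\vartheta$. Write $\xi=\xi^\circ+\tau\eta$, with $\eta$ standard normal and independent of $\xi^\circ$. Given $\xi^\circ$, the expectation factorizes over clusters.

Let $\bar\eta$ be the mean of $\eta_j$ over the $O(\log n)$ nodes of one cluster. It is independent of the deviations $\eta_j-\bar\eta$. Since the $g_j$ sum to one, it shifts the argument of every cosine in the cluster by the same amount $\omega\tau\bar\eta$. This shift is normal, with variance at least of order $N^2/\log^2n=\log^2n$. Modulo $2\pi$, its density is therefore uniform up to a factor $1+O(e^{-c\log^2n})$.

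The integrand is nonnegative. Hence adding a constant to all phases in a cluster multiplies its factor by $1+O(e^{-c\log^2n})$. There are at most $n$ clusters, so

$$\sup_y|f_\vartheta(y)/f_{\vartheta'}(y)-1|\to0\quad\text{if }\vartheta-\vartheta'\text{ is constant on each cluster.}\tag{A.8}$$

This proves the first statement.

For the phase (2.9), define $\vartheta'(x)=\sum_j\vartheta'_jg_j(x)$ as follows. On the nodes of a cluster with at least two points, let $\vartheta'_j=\vartheta_j-\vartheta_{j_0}$, where $j_0$ is one of these nodes. At all other nodes let $\vartheta'_j=0$. Then (A.8) applies, and $|\vartheta'_j|\lesssim h\log n$. If $n_2$ is the number of points in clusters of size at least two, then $\sum_j\vartheta_j'^2\lesssim n_2h^2\log^2n$.

It remains to compare $f_{\vartheta'}$ with $f_0$. Return to the prior (2.8). Under the phase $\vartheta'$, put $\xi_j'=\xi_j-\vartheta'_j/\omega$ and $d_i=\vartheta'(X_i)/\omega$. Then $\xi_j'\sim N(-\vartheta'_j/\omega,L^2)$. The variables $Y_i-\mathbf g_i^\top\xi'$ are independent of each other and of $\xi'$. They have density $\varphi(t-d_i)$ for $i\notin S$, and

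$$\varphi_L(t-d_i)(1+\cos\omega t)/Z_{\vartheta'(X_i)}\qquad\text{for }i\in S.$$

Compared with phase zero, only the Gaussian factors have moved. So the squared Hellinger distance between the law of $(\xi',Y)$ and the law of $(\xi,Y)$ under phase zero is at most a constant times

$$\sum_j\frac{\vartheta_j'^2}{\omega^2L^2}+\sum_{i\notin S}d_i^2+\sum_{i\in S}\frac{d_i^2}{L^2}+ne^{-N^2}\ \le\ \frac{\sum_j\vartheta_j'^2}{\omega^2\tau^2}+o(1)\ \lesssim\ \frac{n_2h^2}{\log n}+o(1).$$

Finally, $E(n_2)h^2\lesssim n^2p^2h^{d+2}\to0$. Passing to the marginal laws of $Y$ gives the second statement. $\square$
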